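# POLLING ORDER AND WORST-CASE COMPLEXITY OF A NONMONOTONE HYBRID METHOD FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

Gasparo's hybrid method for $F(x)=0$ replaces a failed finite-difference Newton step by a coordinate search step. This step accepts any decrease of the residual, and inspects the $n$ backward points only if no forward point gives one. We determine what this economy costs. We assume that the Jacobian is $L$-Lipschitz on $\mathbb R^n$ with singular values in $[\sigma,K]$, $K\ge1$, that the initial residual is at most $r$, and that $\kappa=K/\sigma$ and $Lr/\sigma^2$ exceed a constant. Let $\varepsilon_*=\sigma/(\sqrt nL\kappa^2)$. If the initial mesh size satisfies $\varepsilon_0\le\varepsilon_*/4$, the worst-case number of iterations needed to reach the residual $\sigma^2/(2L)$ has exact order $\sqrt n\,r/(\sigma\varepsilon_0)$, as with complete polling. If $n\ge4$ and $\varepsilon_0$ exceeds a constant multiple of $\varepsilon_*$, it is at least $\kappa^{\lfloor n/2\rfloor}$. For any positive spanning set of integer directions polled in a fixed sequence of batches, and for $\varepsilon_0/\varepsilon_*$ small enough, the exact order is $(r/(\sigma\varepsilon_0))^{1+\ell}$. Here $\ell$ is the dimension of the largest subspace positively spanned by directions from the batches preceding the one that completes a positive spanning set. The constants depend on the line-search parameters and, in the last result, on the batches.

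*Keywords*: Nonlinear systems; hybrid methods; direct search; simple decrease; polling order; worst-case complexity

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$. We study how long a hybrid method can spend on the system

$$F(x)=0 \tag{1}$$

before its Newton-like component takes over. The $H$-method of Gasparo [8], a refinement of the Switching-method of [2], evaluates $F$ at the forward points $x_k+\varepsilon_ke_j$ and uses these values twice. It first builds a difference Jacobian and tries a Newton-like step, with a bounded number of bisections and the nonmonotone test of [10]. If this fails, it moves to the best forward point, provided that

$$M(x)=0.5\|F(x)\|^2$$

decreases. Only if both attempts fail are they repeated with the backward points $x_k-\varepsilon_ke_j$. Under standard assumptions the method converges, and after a finite initial phase it takes only full Newton-like steps [8, Theorems 2.1 and 2.2]. Related hybrids are studied in [1,15].

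The length of the initial phase is not estimated in [8], and there is reason to fear that it is very long. The Switching-method inspects all $2n$ points. The $H$-method saves up to half of these evaluations, but it accepts a forward point with an arbitrarily small gain even when a backward point is far better. For convergence this does no harm, since it suffices to see all $2n$ points before the mesh is refined [8]. We ask whether it does any harm to the cost and, more generally, which part of a poll can be postponed without penalty.

The usual complexity theory does not answer this question. The bounds for direct search in [5,13,18], surveyed in [7], and their nonmonotone extension [4] rest on a sufficient decrease condition, under which the order of the poll plays no role. The bounds of [9] for nonlinear systems also use a forcing term. With simple decrease, convergence follows from a lattice argument [16], and the local rate of [6] concerns the unsuccessful iterations. Opportunistic and complete polling are compared in [11] through the expected gain of one step. We know of no published complexity bound for the $H$-method, and of no published classification of polling orders by their worst-case cost.

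We work under assumptions A1)–A4) of Section 2, which include global bounds on $J$ and $J^{-1}$ and are stronger than those of [8]. In the notation of the abstract, let $W$ be the worst-case number of iterations needed to reach the residual $\sigma^2/(2L)$. We prove three results.

1. For $\varepsilon_0\le\varepsilon_*/4$ the $H$-method has $W\asymp\sqrt n\,r/(\sigma\varepsilon_0)$, with constants independent of $n$, and so does complete polling (Theorems 2.4 and 3.3). At $\varepsilon_0=\varepsilon_*/4$ this is $n\kappa^2Lr/\sigma^2$. Thus the cost is polynomial in all the data, although the direct search has no sufficient decrease test.
2. The threshold $\varepsilon_*$ is sharp up to a constant factor. For $n\ge4$ and every $\varepsilon_0\ge C\varepsilon_*$ we have $W\ge\kappa^{\lfloor n/2\rfloor}$, in whatever fixed order the coordinate directions are polled (Theorem 3.5).
3. For every fixed schedule of batches of integer directions and small $\varepsilon_0/\varepsilon_*$, we have $W\asymp(r/(\sigma\varepsilon_0))^{1+\ell}$, with constants depending on the schedule (Theorems 2.6 and 3.4). The $H$-method has $\ell=0$ and is extremal in this respect: for $n\ge2$, moving a single backward point into its first batch raises the exponent from 1 to 2.

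The reason for the first result is that a backward step is taken only when no forward point is better than $x_k$, so it is the best of all $2n$ steps. The forward steps may gain almost nothing, but each of them increases the sum of the coordinates. In a bounded region they cannot greatly outnumber the backward steps. Linear functionals are used in a similar way in the termination analysis of counter systems [3]. For the lower bounds we use the familiar device of hiding a long path in a grid [12,17]. Here the path must be placed in a uniformly nonsingular system on which every Newton-like attempt fails.

Section 2 describes the method for a general schedule and gives the upper bounds. Section 3 constructs the worst-case systems. Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $e_j$ is the $j$-th coordinate vector, and $f(x)=\|F(x)\|$.

## 2. THE *H*-METHOD WITH A POLLING SCHEDULE

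Fix integers $B,q\ge0$ and $\theta\in(0,3/4]$; the nonmonotone experiments of [8] use $B=q=3$ and $\theta=0.025$. The reference values are

$$R_k=\max\{M(x_i):\ \max(0,k-q)\le i\le k\}.$$

A Newton-like (*NL*) attempt is defined as follows.

### *NL* Attempt with Increment $\rho$

1. Set $He_j=(F(x_k+\rho e_j)-F(x_k))/\rho$ for $j=1,\dots,n$. Fail if $H$ is singular.
2. Solve $Hd=-F(x_k)$.
3. Take the largest $\lambda\in\{1,1/2,\dots,2^{-B}\}$ with $M(x_k+\lambda d)\le(1-\lambda\theta)R_k$. Fail if there is none.
4. Set $x_{k+1}=x_k+\lambda d$ and $\varepsilon_{k+1}=\min\{\varepsilon_k,\|x_{k+1}-x_k\|,f(x_{k+1})\}$.

A *schedule* is a sequence $\mathcal D=(D_1,\dots,D_p)$ of disjoint nonempty finite sets of nonzero integer vectors, called *batches*, whose union positively spans $\mathbb R^n$. It is a *coordinate schedule* if this union is $\{\pm e_1,\dots,\pm e_n\}$. An iteration ends as soon as $x_{k+1}$ is defined.

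### Iteration $k$ with Schedule $\mathcal D$

1. Make the *NL* attempt with $\rho=\varepsilon_k$.
2. For $i=1,\dots,p$:
   - if $i=p$, make the *NL* attempt with $\rho=-\varepsilon_k$;
   - let $y$ minimize $M$ on $x_k+\varepsilon_kD_i$, with ties broken arbitrarily;
   - if $M(y)<M(x_k)$, set $x_{k+1}=y$ and $\varepsilon_{k+1}=\varepsilon_k$.
3. Halve $\varepsilon_k$ and return to Step 1.

We speak of an *NL* iteration or of a direct search (*DS*) iteration according to how $x_{k+1}$ is found. The $H$-method is the case $D_1=\{e_1,\dots,e_n\}$, $D_2=-D_1$. Complete polling is the case $p=1$.

The first batch $D_i$ for which $D_1\cup\dots\cup D_i$ positively spans $\mathbb R^n$ is called *critical* and is denoted by $D^*$. The directions in the preceding batches are called *early* and form a set $E$. With $\operatorname{cone}\emptyset=\{0\}$, put

$$\Lambda=\operatorname{cone}E\cap(-\operatorname{cone}E),\qquad \ell=\dim\Lambda\le n-1.$$

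For a coordinate schedule, $D^*=D_p$ and $\ell$ is the number of indices $j$ such that neither $e_j$ nor $-e_j$ lies in the last batch. Table I lists some cases. For its last row, note that every proper subset of a positive basis with $n+1$ elements is linearly independent.

TABLE I The Exponent for Some Schedules ($n\ge2$)

| Schedule | $1+\ell$ |
|---|---|
| Complete polling | $1$ |
| $H$-method | $1$ |
| $e_1,\dots,e_n$ one at a time, then all backward directions together | $1$ |
| $H$-method with $i<n$ backward directions moved to the first batch | $1+i$ |
| All $\pm e_j$ one at a time, in any fixed order | $n$ |
| An integer positive basis of $n+1$ vectors, in any batches | $1$ |

The following assumptions are in force throughout.

A1) $F$ is continuously differentiable, and the singular values of $J(x)$ lie in $[\sigma,K]$ for all $x\in\mathbb R^n$, with $\sigma>0$;

A2) $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y$;

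A3) $f(x_0)\le r$;

A4) $K\ge1$, and both $\kappa=K/\sigma$ and $h=Lr/\sigma^2$ are at least $C_0$.

The constant $C_0\ge2^B$ depends only on $B$ and is fixed in Section 3. Assumption A4) can always be met by enlarging $K$ and $L$. Set

$$r_*=\frac{\sigma^2}{2L},\qquad \varepsilon_*=\frac{\sigma}{\sqrt nL\kappa^2},\qquad\text{so that}\quad \frac r{\sigma\varepsilon_*}=\sqrt n\,\kappa^2h. \tag{2}$$

Let $T$ be the first $k$ with $f(x_k)\le r_*$. Let $W$ be the supremum of $T$ over all $(F,x_0)$ satisfying A1)–A3) and all ways of breaking ties. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\theta,B,q$.

By Hadamard's theorem [14, Theorem 5.3.10], a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. Hence (1) has a unique solution $x^*$, the map $F^{-1}$ is $1/\sigma$-Lipschitz, and

$$\|x-x^*\|\le f(x)/\sigma. \tag{3}$$

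Columnwise estimates give, for every difference matrix,

$$\|H\|\le\sqrt nK,\qquad \|H-J(x_k)\|\le\sqrt nL|\rho|/2. \tag{4}$$

Finally, let $\Delta$ be the largest norm of a direction of $\mathcal D$, and put

$$\gamma=\min_{\|g\|=1}\ \max_{d\in E\cup D^*}(-g^Td)>0,\qquad \varepsilon_{\mathcal D}=\frac{\varepsilon_*}4\min\Big\{1,\frac{\sqrt n\,\gamma}{\Delta^2}\Big\}.$$

For a coordinate schedule, $\Delta=1$, $\gamma=1/\sqrt n$ and $\varepsilon_{\mathcal D}=\varepsilon_*/4$.

LEMMA 2.1 *Let $f(x_k)>r_*$.*

*(i) If $\varepsilon_k\le\varepsilon_{\mathcal D}$, then $\varepsilon_k$ is not halved. If moreover iteration $k$ is a DS iteration, its direction is early or critical, and in the latter case $f(x_{k+1})\le f(x_k)-\gamma\sigma\varepsilon_k/2$.*

*(ii) If iteration $k$ is an NL iteration and $f(x_{k+1})>r_*$, then $\varepsilon_{k+1}\ge\min\{\varepsilon_k,\varepsilon_*/4\}$.*

*Proof* At $x=x_k$ we have $\nabla f=J^TF/f$, so $\|\nabla f\|\ge\sigma$. By A2) and the concavity of the square root,

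$$f(x+v)\le\|F+Jv\|+\tfrac L2\|v\|^2\le f+\nabla f^Tv+\Big(\frac{K^2}{2f}+\frac L2\Big)\|v\|^2\le f+\nabla f^Tv+\tfrac32L\kappa^2\|v\|^2.$$

Some $d\in E\cup D^*$ has $\nabla f^Td\le-\gamma\sigma$. Since $\varepsilon_k\le\gamma\sigma/(4L\kappa^2\Delta^2)$, the step $\varepsilon_kd$ reduces $f$ by at least $\gamma\sigma\varepsilon_k/2$. If no early direction gives a decrease, then $d\in D^*$, and the best point of $D^*$ is at least as good. This proves (i).

For (ii), (4) gives

$$\|x_{k+1}-x_k\|\ge2^{-B}r_*/(\sqrt nK)=2^{-B-1}\kappa\varepsilon_*\ge\varepsilon_*/4.$$

Also $r_*/\varepsilon_*=\sqrt nK\kappa/2\ge1/4$. □

The next lemma accounts for the nonmonotone steps. Let $k_1<k_2<\cdots$ be the indices of the *NL* iterations, and put

$$s_0=r,\qquad s_j=\sqrt{2R_{k_j}}\quad(j\ge1),\qquad A=1+(q+1)2^{B+1}/\theta.$$

LEMMA 2.2 *We have $f(x_k)\le s_0$ for all $k$, $f(x_k)\le s_j$ for $k\ge k_j$, and $\sum_{j\ge0}s_j\le Ar$. At most $2Ah$ of the first $T$ iterations are NL iterations.*

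*Proof* Every iteration has $M(x_{k+1})\le R_k$. So $R_k$ is nonincreasing, which gives the bounds on $f(x_k)$. Let $\alpha=(1-2^{-B}\theta)^{1/2}$. By induction, $f(x_k)\le\alpha s_j$ for every $k>k_j$. Since $k_{j+q+1}-q>k_j$, it follows that $s_{j+q+1}\le\alpha s_j$. Hence $\sum_{j\ge1}s_j\le(q+1)r/(1-\alpha)$, and $1-\alpha\ge2^{-B-1}\theta$. Finally, $k_j<T$ implies $s_j>r_*$, and $Ar/r_*=2Ah$. □

For small $\varepsilon_0$ the initial phase is over by iteration $T$, by the usual local argument.

LEMMA 2.3 *Let $\varepsilon_0\le\varepsilon_*/4$. Until a solution is found, every iteration $k\ge T$ is an NL iteration with $\lambda=1$ and $f(x_{k+1})\le f(x_k)/2$. For $k>T$ we have $f(x_{k+1})\le(1+\sqrt n\sigma)Lf(x_k)^2/\sigma^2$.*

*Proof* Let $f=f(x_k)\le r_*$. By (4), $\|H-J\|\le\sigma/8$, so $\|d\|\le8f/(7\sigma)$ and

$$f(x_k+d)\le\frac{4\sqrt nL\varepsilon_k}{7\sigma}f+\frac{32L}{49\sigma^2}f^2\le\Big(\frac17+\frac{16}{49}\Big)f<\frac f2 .$$

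The full step is accepted because $\theta\le3/4$. For $k>T$, use $\varepsilon_k\le f$ in the first inequality. □

When $\varepsilon_0\le\varepsilon_{\mathcal D}$, Lemma 2.1 shows that $\varepsilon_k=\varepsilon_0$ for all $k<T$. The *NL* iterations divide the first $T$ iterations into *runs* of consecutive *DS* iterations, possibly empty. Run $0$ starts at $x_0$, and run $j$ starts at $x_{k_j+1}$. Put $u_j=s_j/(\sigma\varepsilon_0)$. By (3) and Lemmas 2.1 and 2.2,

$$\text{run } j \text{ stays within } u_j\varepsilon_0 \text{ of } x^* \text{ and has at most } 2u_j/\gamma \text{ critical steps.} \tag{5}$$

Moreover, by (2), the number of *NL* iterations before $T$ is at most $Ar/(\sigma\varepsilon_0)$.

THEOREM 2.4 *Let $\mathcal D$ be a coordinate schedule with $\ell=0$, for instance that of the $H$-method or complete polling. If $\varepsilon_0\le\varepsilon_*/4$, then*

$$W\le7A\,\frac{\sqrt n\,r}{\sigma\varepsilon_0}.$$

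*Proof* Since $\ell=0$, there is a vector $v$ with entries $\pm1$ such that $v^Td=1$ for every early $d$. For the $H$-method, $v=(1,\dots,1)^T$. Let run $j$ have $N_e$ early and $N_c$ critical steps. An early step increases $v^Tx$ by $\varepsilon_0$, and a critical step decreases it by at most $\varepsilon_0$. By (5),

$$N_e-N_c\le2\sqrt n\,u_j,\qquad N_c\le2\sqrt n\,u_j .$$

So the run has at most $6\sqrt n\,u_j$ steps. Sum over $j$ with Lemma 2.2 and add the *NL* iterations. □

Each of these iterations of the $H$-method uses at most $2n+2B+2$ evaluations of $F$.

The same count applies to unconstrained minimization. Let $\Phi$ have an $L$-Lipschitz gradient and a level set $\{\Phi\le\Phi(x_0)\}$ of finite diameter $\varrho$. Apply the *DS* steps of the $H$-method to $\Phi$ with mesh size $\delta/(\sqrt nL)$. While $\|\nabla\Phi\|>\delta$, the poll succeeds and each backward step gains at least $\delta^2/(2nL)$. Hence $\|\nabla\Phi\|\le\delta$ is reached within

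$$4nL(\Phi(x_0)-\min\Phi)/\delta^2+nL\varrho/\delta$$

iterations. For this choice of mesh, simple decrease therefore attains the $O(n^2\delta^{-2})$ evaluations known under sufficient decrease [13,18].

For a general schedule, the vector $v$ is replaced as follows. Put $E_0=E\cap\Lambda$.

LEMMA 2.5 *We have $\operatorname{cone}E_0=\Lambda$, and there is a unit vector $w$ orthogonal to $\Lambda$ with $w^Td>0$ for all $d\in E\setminus E_0$.*

*Proof* Write $y\in\Lambda$ as $\sum_{d\in E}a_dd$ with $a_d\ge0$. If $a_d>0$, then $-a_dd=-y+\sum_{d'\ne d}a_{d'}d'\in\operatorname{cone}E$, so $d\in E_0$. This proves the first claim.

For $d\in E\setminus E_0$ we have $-d\notin\operatorname{cone}E$. Farkas' lemma gives a linear functional that is nonnegative on $E$ and positive at $d$, and such a functional vanishes on $\Lambda$. Add these functionals and normalize. If $E=E_0$, take any unit vector orthogonal to $\Lambda\ne\mathbb R^n$. □

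THEOREM 2.6 *For every schedule there is a constant $C$, depending on $\mathcal D,\theta,B,q$, such that $W\le C(r/(\sigma\varepsilon_0))^{1+\ell}$ whenever $\varepsilon_0\le\varepsilon_{\mathcal D}$.*

*Proof* Let run $j$ have $N_c$ critical steps and $N_1$ steps with direction in $E\setminus E_0$. Choose $\beta>0$ with $w^Td\ge\beta$ on $E\setminus E_0$. The remaining steps leave $w^Tx$ unchanged, so (5) gives

$$\beta N_1-\Delta N_c\le2u_j,\qquad N_c\le2u_j/\gamma.$$

These $N_1+N_c$ steps cut the run into stretches with directions in $E_0$. The points of a stretch are distinct, because $f$ decreases. They are thus at least $\varepsilon_0$ apart, and they lie in an $\ell$-dimensional ball of radius at most $u_j\varepsilon_0$. By comparison of volumes there are at most $(1+2u_j)^\ell$ of them.

The run therefore has at most $(N_1+N_c+1)(1+2u_j)^\ell$ steps. This is at most $Cu_j^{1+\ell}$, since $u_j\ge r_*/(\sigma\varepsilon_0)\ge1$. By Lemma 2.2, $\sum_ju_j^{1+\ell}\le A(r/(\sigma\varepsilon_0))^{1+\ell}$. Adding the *NL* iterations completes the proof. □

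For larger $\varepsilon_0$, counting lattice points gives the following bound.

THEOREM 2.7 *For a coordinate schedule and $\varepsilon_0\ge\varepsilon_*/4$, we have $W\le(C\kappa^2h)^{n+1}$.*

*Proof* By Lemma 2.1, $\varepsilon_k\ge\varepsilon_*/8$ for $k<T$. All iterates lie within $r/\sigma$ of $x^*$, so a *DS* step requires $\varepsilon_k\le2r/\sigma$. By (2), at most $\log_2(16\sqrt n\kappa^2h)$ halvings follow the first such step. Hence the *DS* iterations form at most $1+2Ah+\log_2(16\sqrt n\kappa^2h)$ blocks of consecutive iterations with a common mesh size $\varepsilon$.

The cubes of side $\varepsilon$ centered at the points of a block have disjoint interiors and lie in a ball of radius $r/\sigma+\sqrt n\varepsilon/2$. The unit ball has volume at most $(5/\sqrt n)^n$, so a block has at most $(40\kappa^2h+3)^n$ points. Multiply the two bounds and add the at most $2Ah$ *NL* iterations. □

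## 3. WORST-CASE SYSTEMS

All the lower bounds come from one family of maps, and they hold however ties are broken.

Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $a\in(0,2^{-B-3}]$ be small enough for the estimates below. The constants implied by $O(\cdot)$ are absolute, so $a$ depends only on $B$.

Given a unit vector $w$, write $t=w^Tx$ and $P=I-ww^T$. Let $Z$ be an orthogonal projector with $Zw=0$, let $\mu\ge1$, and put $S=Z+\mu(P-Z)$. Define

$$G(x)=Sx+\Psi(x)w,\qquad \Psi(x)=1+t-4\chi(4+t/a)\,\chi(\|Px\|/a)-\varphi(x)+b(x), \tag{6}$$

$$\varphi(x)=\chi(\|x\|/a)\Big(1+t-\sqrt{(1+t)^2-\|Zx\|^2}\Big),$$

with $\varphi=0$ for $\|x\|\ge2a$. Here $b$ is any smooth function supported in $\|x\|\le a$ such that $b(0)=0$ and $|b|,\|\nabla b\|,\|\nabla^2b\|\le a$. Note that $G(0)=w$.

The term with coefficient $-4$, which we call the *well*, vanishes for $t\ge-2a$. It will catch the Newton-like trial points. The term $\varphi$ flattens the level sets of the residual: if $\|x\|\le a$ and $b(x)=0$, then

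$$\|G(x)\|^2=(1+t)^2+\mu^2\|(P-Z)x\|^2. \tag{7}$$

The term $b$ will mark a path.

LEMMA 3.1 *There is $\Gamma\ge1/a$, depending only on $B$, such that the Jacobian of every map (6) is $\Gamma$-Lipschitz and has singular values in $[1/\Gamma,\mu+\Gamma]$.*

*Proof* The second factor of $\varphi$ vanishes at $0$ together with its gradient, and its Hessian is $O(1)$ on $\|x\|\le1/4$. The cutoffs have gradients $O(1/a)$ and Hessians $O(1/a^2)$, independently of $n$. Hence

$$\varphi=O(a^2),\qquad\nabla\varphi=O(a),\qquad\nabla^2\varphi=O(1), \tag{8}$$

and $\nabla\Psi=O(1/a)$, $\nabla^2\Psi=O(1/a^2)$. The Jacobian is $S+w\nabla\Psi^T$, which gives the Lipschitz bound and the upper bound.

The well is nondecreasing in the direction $w$, so $w^T\nabla\Psi\ge1-O(a)\ge1/2$. If $(S+w\nabla\Psi^T)d=v$, then $SPd=Pv$, so $\|Pd\|\le\|v\|$. The component along $w$ then gives $|w^Td|\le2(1+\|\nabla\Psi\|)\|v\|$. This bounds the inverse independently of $\mu$. □

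LEMMA 3.2 *Apply the method to $G$ from $x_0=0$. An NL attempt at $x_k=x$ fails in each of the following cases:*

*(i) $\|x\|\le a$ and $|\rho|\le a/\sqrt n$;*

*(ii) $x=0$, and $\Psi(\rho e_j)=1+\rho w_j$ for every $j$ with $w_j\ne0$.*

*Proof* We have $H=S+wg^T$, where $g$ is the difference gradient of $\Psi$. The equation $Hd=-G(x)$ is equivalent to

$$Pd=-Px,\qquad (g^Tw)(w^Td)=-\Psi(x)+g^TPx.$$

In case (i) the well vanishes at $x$ and at the points $x+\rho e_j$. By (8), $g=w+O(a)+O(\sqrt n|\rho|)=w+O(a)$ and $\Psi(x)=1+O(a)$. Hence $w^Td=-1+O(a)\le-1/2$. In case (ii), $g^Tw=1$ and $w^Td=-1$.

In both cases every trial point $y=x+\lambda d$ satisfies

$$\|Py\|\le a,\qquad w^Ty\le a-2^{-B-1}\le-3a.$$

Therefore $\Psi(y)=1+w^Ty-4<-3$. Since $2R_k\le\|G(0)\|^2=1$, the point is rejected. □

We now fix $C_0=400\Gamma^3$ and rescale. For $1\le\mu\le\kappa/(2\Gamma)$ and $\Gamma^3\sigma^2/L\le r_0\le r$, put

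$$F(x)=r_0\,G(x/\tau),\qquad \tau=\frac{r_0}{\Gamma\sigma},\qquad x_0=0. \tag{9}$$

By Lemma 3.1, the Jacobian of $F$ has singular values in $[\sigma,\Gamma(\mu+\Gamma)\sigma]\subset[\sigma,K]$ and Lipschitz constant at most $\Gamma^3\sigma^2/r_0\le L$. So A1)–A3) hold, and $r_*<r_0/2$. As long as no *NL* attempt succeeds, the iterates for $F$ are $\tau$ times the iterates for $G$ with initial mesh size $\varepsilon_0/\tau$. It therefore suffices to count *DS* iterations on $G$ during which $\|G\|>1/2$.

THEOREM 3.3 *For every coordinate schedule and every $\varepsilon_0\le\varepsilon_*/4$,*

$$W\ge c\,\frac{\sqrt n\,r}{\sigma\varepsilon_0}.$$

*Proof* Take $w=(1,\dots,1)^T/\sqrt n$, $Z=0$, $\mu=1$, $b=0$ and $r_0=r$. By (2), the initial mesh size for $G$ is $\varepsilon=\Gamma\sigma\varepsilon_0/r\le a/\sqrt n$. Here $\varphi=0$, and $\|G(x)\|^2=1+2t+\|x\|^2$ for $t\ge-2a$.

An iterate with $|t|\le a^2/2$ has $\|x\|\le a$, because $\|G(x)\|\le1$. It also has $\|G(x)\|\ge1+t>1/2$. By Lemma 3.2(i), the next iteration is a *DS* iteration, and it changes $t$ by at most $\varepsilon/\sqrt n$. By induction, $T>a^2\sqrt n/(2\varepsilon)$. □

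For the other two bounds we choose $b$ as follows. Let $\varepsilon\le a$, and let $y_0=0,y_1,\dots,y_N$ be distinct points of $\mathbb Z^n$ with $\varepsilon\|y_i\|\le a/2$ and $(P-Z)y_i=0$. Put

$$b(x)=\sum_{i=1}^Nb_i\,\chi(4\|x-\varepsilon y_i\|/\varepsilon).$$

The $i$-th term vanishes at all points of $\varepsilon\mathbb Z^n$ other than $\varepsilon y_i$. For small $\eta>0$, (7) allows us to choose the $b_i$ so that

$$\|G(\varepsilon y_i)\|=1+\varepsilon w^Ty_i-i\eta,\qquad i=0,\dots,N, \tag{10}$$

with $b_i\to0$ as $\eta\to0$. For $\eta$ small enough, $b$ meets the requirements in (6) and all the values (10) exceed $1/2$. At the other lattice points of norm at most $a$, (7) remains valid.

We also use the standard fact that the grid $\{0,\dots,\nu-1\}^i$ has a Hamiltonian path with unit steps starting at $0$. It is obtained by traversing the layers alternately forward and backward.

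THEOREM 3.4 *For every schedule there is $c>0$, depending on $\mathcal D$ and $B$, such that $W\ge c(r/(\sigma\varepsilon_0))^{1+\ell}$ whenever $\varepsilon_0\le c\,\varepsilon_*$.*

*Proof* Constants in this proof depend on $\mathcal D$ and $B$. Take $w$ from Lemma 2.5, $Z=P$, $\mu=1$ and $r_0=r$. By (2), a small $c$ makes the mesh size $\varepsilon=\Gamma\sigma\varepsilon_0/r$ as small as required. In particular, we may assume $\varepsilon\le a/\sqrt n$ and $\varepsilon\Delta\le a/2$. Let $\nu=\lfloor c_1/\varepsilon\rfloor\ge2$, with $c_1$ chosen below.

*Two long paths in $\Lambda$.* Suppose $\ell\ge1$. Choose linearly independent $d_1,\dots,d_\ell\in E_0$, and let $V$ be the matrix with these columns. By Lemma 2.5 and the rationality of the data, some positive integer multiple of $-d_i$ is a sum of elements of $E_0$. Adding copies of $d_i$ shows that $-d_i$ itself is such a sum.

Map a Hamiltonian path of $\{0,\dots,\nu-1\}^\ell$ by $QV$, where $Q$ is a positive integer. The image consists of segments $I_1,\dots,I_{\nu^\ell-1}$ leading from $0$ to a point $z$. Each segment can be traversed in either sense by a walk with steps in $E_0$ that stays within a distance $\Delta_1$ of it, where $\Delta_1$ does not depend on $Q$ or $\nu$. Let $U_i$ be the closed $\Delta_1$-neighborhood of $I_i$.

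Disjoint edges of the grid are at distance at least $1$. So we can fix $Q$, independently of $\nu$, such that $U_i$ and $U_{i'}$ are more than $2\Delta$ apart whenever $|i-i'|\ge2$. Joining the walks and erasing loops gives simple paths $\pi^+$ from $0$ to $z$ and $\pi^-$ from $z$ to $0$. They have steps in $E_0$, lie in $\bigcup U_i$, and have diameter at most $C\nu$. A move of length at most $2\Delta$ changes the index $i$ by at most one. Therefore:

$$\text{going between } 0 \text{ and } z \text{ within } \textstyle\bigcup U_i \text{ takes at least } \nu^\ell-2 \text{ moves of length at most } 2\Delta. \tag{11}$$

If $\ell=0$, let $\pi^\pm$ consist of the single point $0$.

*The marked path.* Let $d^*$ minimize $w^Td$ over $D^*$. Then $w^Td^*<0$, because $E\cup D^*$ positively spans $\mathbb R^n$ and $w^Td\ge0$ on $E$. For $j=0,\dots,\nu$, define *sheet* $j$ as $jd^*+\pi^+$ for even $j$ and as $jd^*+\pi^-$ for odd $j$. The step $d^*$ leads from the last point of each sheet to the first point of the next, and different sheets have different values of $w^Ty$.

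Number all these points consecutively as $y_0,\dots,y_N$. Their norms are at most $C\nu$, so $\varepsilon\|y_i\|\le a/2$ for small $c_1$. Impose (10). Take $N\eta$ smaller than every nonzero number $\varepsilon|w^T(d-d')|$, where $d$ and $d'$ are directions of $\mathcal D$ or zero. By (7), the unmarked lattice points of norm at most $a$ have $\|G\|=1+t$. Thus any comparison among $\varepsilon y_i$ and its poll points is decided by $t$ whenever the values of $t$ differ.

*The iterates.* Let the current iterate be $\varepsilon y_i$. The *NL* attempts fail by Lemma 3.2(i). Directions in $E\setminus E_0$ increase $\|G\|$. A direction in $E_0$ decreases $\|G\|$ exactly when it leads to a later point of the same sheet.

If $y_i$ is not the last point of its sheet, such a direction exists, and the method moves to a later point of that sheet. If $y_i$ is the last point of sheet $j<\nu$, no early direction succeeds. The best critical direction then minimizes $w^Td$. Among the minimizers it leads to a marked point, since $d^*$ does and marked points have lower values. So the method enters sheet $j+1$ within $2\Delta$ of its first point.

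By (11), each of the sheets $1,\dots,\nu$ accounts for at least $\max\{1,\nu^\ell-2\}\ge\nu^\ell/3$ iterations, counting the one that enters it. Hence $T\ge\nu^{1+\ell}/3$. □

It remains to show that the restriction on $\varepsilon_0$ in Theorem 2.4 is necessary. In the next example a group of $m$ variables sits in a narrow valley that the mesh is too coarse to follow. The other variables keep finding negligible gains, and so prevent the mesh from being refined.

THEOREM 3.5 *Let $\mathcal D$ be any coordinate schedule, and let $2\le m\le n-2$. If $\varepsilon_0\ge17\Gamma^4\sqrt{n/m}\;\varepsilon_*$, then*

$$W\ge\Big(\frac{a\,\kappa^2}{256\,\Gamma^2}\sqrt{\frac mn}\Big)^{n-m}.$$

*In particular, if $n\ge4$ and $\varepsilon_0\ge25\Gamma^4\varepsilon_*$, then $W\ge\kappa^{\lfloor n/2\rfloor}$.*

*Proof* Take $w=(e_1+\dots+e_m)/\sqrt m$, let $Z$ project onto the last $n-m$ coordinates, and put $\mu=\kappa/(2\Gamma)$ and $r_0=\Gamma^3\sigma^2/L$. The initial mesh size for $G$ is

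$$\frac{\varepsilon_0}\tau=\frac{\varepsilon_0/\varepsilon_*}{\Gamma^2\sqrt n\,\kappa^2}>\frac4{\mu^2\sqrt m}.$$

Let $\varepsilon$ be the number of the form $2^{-i}\varepsilon_0/\tau$, $i\ge0$, with $4<\mu^2\sqrt m\,\varepsilon\le8$. Put

$$\xi=\frac{a\mu^2}{32}\sqrt{\frac mn},\qquad \nu=\Big\lfloor\frac a{4\sqrt n\,\varepsilon}\Big\rfloor .$$

The claim is $W\ge(\xi/2)^{n-m}$. This is trivial if $\xi<1$, since $T\ge1$ for every system (9). Otherwise $\nu\ge\lfloor\xi\rfloor\ge\xi/2$ and $\varepsilon\le a/(4\sqrt n)$.

*The marked path.* Take a Hamiltonian path of $\{0,\dots,\nu-1\}^{n-m}$ in the last $n-m$ coordinates. Multiply it by $2$ and insert the midpoints of its edges. Only consecutive points of the new path differ by a unit vector. Indeed, any two doubled vertices have coordinate sums of equal parity, as do any two midpoints, and the only doubled vertices next to a midpoint are the ends of its edge.

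Translate this path by $e_{m+1}+e_{m+2}$ and prefix the points $0$ and $e_{m+1}$. The result $y_0,\dots,y_N$ has $N=2\nu^{n-m}$, and again only consecutive points differ by a unit vector. Only $y_0$ and $y_1$ lie on a coordinate axis. Also $\varepsilon\|y_i\|\le2\nu\varepsilon\sqrt n\le a/2$. Impose (10), which now reads $\|G(\varepsilon y_i)\|=1-i\eta$.

*The coarse meshes.* Let $\rho=\pm2^i\varepsilon$ with $i\ge1$, and let $x=\rho e_j$. Then $b(x)=0$.

If $j\le m$, then $Zx=0$, so $\varphi(x)=0$. Moreover $\|Px\|^2=\rho^2(1-1/m)\ge t^2$, so the well vanishes at $x$. Hence $\Psi(x)=1+t$, and Lemma 3.2(ii) shows that both *NL* attempts at $0$ fail. Further,

$$\|G(x)\|^2\ge1-\frac{2|\rho|}{\sqrt m}+\frac{\mu^2\rho^2}2>1. \tag{12}$$

If $j>m$, then $t=0$ and $\|G(x)\|^2=\rho^2+(1-\varphi(x))^2$. This is at least $1$, since either $\varphi(x)=0$ or $0\le\varphi(x)\le1-\sqrt{1-\rho^2}$. So the method stays at $0$ and halves the mesh size until it equals $\varepsilon$.

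*The mesh $\varepsilon$.* At $\varepsilon y_i$ the *NL* attempts fail by Lemma 3.2(i). By (7), the poll points in the directions $\pm e_j$, $j\le m$, satisfy (12) with $|\rho|=\varepsilon$. The other poll points have $\|G\|=1$ unless they are marked. So, for $i<N$, the only poll point that gives a decrease is $\varepsilon y_{i+1}$. The method follows the whole path, and $T>N\ge(\xi/2)^{n-m}$.

For the last assertion take $m=\lceil n/2\rceil$. Then $17\sqrt{n/m}\le25$, and $\xi/2\ge\kappa$ because $\kappa\ge400\Gamma^3$ and $a\Gamma\ge1$. □

## 4. CONCLUSIONS AND PERSPECTIVES

Under A1)–A4) and for $\varepsilon_0\le\varepsilon_*/4$, postponing the backward half of the poll costs at most a constant factor in the worst case. No coordinate schedule can put more than $n$ directions before its last batch and keep the exponent 1, because that batch must meet every axis. For general schedules and small $\varepsilon_0/\varepsilon_*$, the exponent is 1 exactly when the early directions lie in an open half-space. Thus accepting the first improving point, in a fixed order, gives the exponent 1 for a positive basis of $n+1$ integer vectors and the exponent $n$ for the $2n$ coordinate directions.

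The initial mesh size matters as much as the order. For fixed $h$ and $n\ge4$, the worst case of the $H$-method passes from order $n\kappa^2$ at $\varepsilon_0=\varepsilon_*/4$ to $\kappa^{\Theta(n)}$ at a constant multiple of $\varepsilon_*$, by Theorems 2.4, 2.7, 3.3 and 3.5. None of the lower bounds depends on the memory $q$. The bounds on $W$ also hold for the direct search alone, since the upper bounds never require an *NL* attempt to succeed and in the examples none does.

These are worst-case statements. The systems in Theorems 3.4 and 3.5 depend on $\varepsilon_0$, and we have not tried to optimize the constants. It remains to determine which exponents occur for a single analytic system as $\varepsilon_0\to0$, and to extend the classification to schedules that are reordered according to past successes.
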